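# A Short Convergence Proof for a Projection Method for the Minimum Eigenvalue of a Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global and cubic convergence of the model projection method of Mackens and Voss for the minimum eigenvalue of a symmetric positive definite Toeplitz matrix. As in their work, arithmetic is exact and the minimum eigenvalue is assumed to lie strictly below that of the trailing principal submatrix. After a finite initial phase, each step is at least as good as a step of rational Hermitian interpolation, and the error, measured in units of the spectral gap, is at least cubed. Convergence and its order both follow from the inequality between the arithmetic and the geometric mean.

**Keywords.** Toeplitz matrix, eigenvalue problem, projection method, cubic convergence

## 1 Introduction

In this paper we give an elementary convergence proof for the model projection method of Mackens and Voss [5]. The method computes the smallest eigenvalue $\lambda_1$ of a symmetric positive definite Toeplitz matrix $T$, a task which arises in Pisarenko's approach to frequency estimation [9].

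Cybenko and Van Loan [2] solved the secular equation of $T$ by bisection and Newton's method. Mackens and Voss [4] replaced the tangent by a rational Hermitian interpolant, and Melman [6] analysed a root finder for the even and odd secular equations. In [5] the interpolation step was recognized as a projection to a plane and was extended to growing subspaces, which are rational Krylov spaces in the sense of Ruhe [10]. Global convergence of related projection methods was studied by Aishima [1].

The main result of [5] (Theorems 4 and 5 there) assumes that $\lambda_1$ is smaller than every eigenvalue of the trailing principal submatrix of order $n-1$. It states that the approximations $\mu_k$ eventually decrease to $\lambda_1$, do so at least as fast as with rational interpolation, and converge at least cubically. Its proof computes the entries and the characteristic polynomial of a projected pencil and matches them with the coefficients of the interpolant. It then imports convergence from [4] and the cubic order from the theory of the Rayleigh quotient iteration [8].

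We prove the whole result, under the same assumption, without these calculations and without either imported theorem. The comparison with rational interpolation is obtained by maximizing a quadratic polynomial in one variable. The rest comes from the single estimate

$$\frac{\mu_{k+1}-\lambda_1}{\lambda_2-\lambda_1}\le\left(\frac{\mu_k-\lambda_1}{\lambda_2-\lambda_1}\right)^3 ,$$

where $\lambda_2$ is the second eigenvalue of $T$. It holds after the initial phase, when the quotient on the right is less than 1, and so yields convergence and its order together. We use only the spectral theorem, Rayleigh's principle and the interlacing of eigenvalues.

Several ideas are borrowed. The link between interpolation and projection, and the observation that the new subspace contains a Rayleigh quotient iterate, are due to [5]. Lemma 1 is the classical extremal property of a Schur complement. Testing with a function of $T$ applied to the old vector is a standard device, for which the closest results we know are those of Knyazev [3] and Notay [7] (see Section 5). Using the sign of a polynomial on the spectrum is the idea behind Temple's inequality.

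Section 2 recalls the secular function, and Section 3 treats its rational interpolant. Section 4 states the algorithm and proves the convergence result. Section 5 contains concluding remarks.

## 2 The secular function as a maximum

Let $n\ge2$, and let

$$T=\begin{pmatrix}1&t^T\\ t&G\end{pmatrix}\in\mathbb R^{(n,n)}$$

be a symmetric positive definite Toeplitz matrix, scaled to have unit diagonal. Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues, $R(x):=x^TTx/x^Tx$ its Rayleigh quotient, and $\omega_1$ the smallest eigenvalue of $G$. By interlacing $\lambda_1\le\omega_1\le\lambda_2$. As in [5] we assume throughout that

$$\lambda_1<\omega_1 .$$

Then $t\ne0$, since otherwise $T=I$. Note that $R(d)\ge\omega_1$ for every $d\neq0$ with first component $d_1=0$.

For $\lambda<\omega_1$ define

$$f(\lambda):=-1+\lambda+t^T(G-\lambda I)^{-1}t,\qquad q(\lambda):=\begin{pmatrix}1\\-(G-\lambda I)^{-1}t\end{pmatrix}.$$

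With $e^1$ denoting the first unit vector, block multiplication gives

$$(T-\lambda I)\,q(\lambda)=-f(\lambda)\,e^1. \tag{1}$$

**Lemma 1:** *For $\lambda<\omega_1$,*

$$f(\lambda)=\max\{x^T(\lambda I-T)x\ :\ x_1=1\},$$

*and the maximum is attained at $q(\lambda)$. Moreover, $f(0)<0<f(\mu)$ for every $\mu\in(\lambda_1,\omega_1)$.*

**Proof:** Write $x=q(\lambda)+d$ with $d_1=0$. By (1) the mixed terms vanish, and

$$x^T(\lambda I-T)x=f(\lambda)-d^T(T-\lambda I)d\le f(\lambda),$$

with equality for $d=0$. In particular $f(0)=-q(0)^TTq(0)<0$. An eigenvector $v$ for $\lambda_1$ has $R(v)<\omega_1$, so it can be scaled to $v_1=1$. Hence $f(\mu)\ge(\mu-\lambda_1)v^Tv>0$. ∎

## 3 Rational interpolation as a maximum along a line

Given an approximation $\mu$, the method of [4] passes to a root of

$$g(\lambda;\mu):=f(0)+f'(0)\lambda+\lambda^2\frac{b}{c-\lambda},$$

where $b$ and $c\neq\mu$ are chosen such that $g(\cdot;\mu)$ and $f$ have the same value and the same derivative at $\mu$. We show that $g$ is what the maximum in Lemma 1 becomes when $x$ is confined to a line.

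**Lemma 2:** *Let $\mu\in(\lambda_1,\omega_1)$. The interpolant $g(\cdot;\mu)$ exists and is unique. It has exactly one root $\tilde\mu$ in $(0,\mu)$, and $\tilde\mu=R(z)$ for some nonzero $z\in\operatorname{span}\{q(0),q(\mu)\}$.*

**Proof:** Let $p:=q(0)$ and $d:=q(\mu)-p$. Then $d_1=0$, and $d\ne0$ because $t\neq0$ and $\mu\ne0$. Thus $c:=R(d)\ge\omega_1$, and $d^TTp=0$ by (1). Therefore

$$(p+sd)^T(\lambda I-T)(p+sd)=p^T(\lambda I-T)p+2s\lambda\,p^Td-s^2(c-\lambda)\,d^Td .$$

For $\lambda<c$ the maximum over $s\in\mathbb R$ is

$$h(\lambda):=-p^TTp+\lambda\,p^Tp+\lambda^2\frac{b}{c-\lambda},\qquad b:=\frac{(p^Td)^2}{d^Td}\ge0 . \tag{2}$$

The line $p+sd$ passes through $q(0)$ and $q(\mu)$. By Lemma 1 the function $f-h$ is therefore nonnegative on $(-\infty,\omega_1)$ and vanishes at $0$ and at $\mu$. So its derivative vanishes at these points too. The conditions at $0$ identify the first two coefficients in (2) as $f(0)$ and $f'(0)$, and those at $\mu$ show that $h$ is an interpolant of the required kind.

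If $\hat b,\hat c$ give another one, then $b/(c-\lambda)-\hat b/(\hat c-\lambda)$ has a double zero at $\mu$. Its numerator has degree at most one, so it vanishes identically. Hence $g(\cdot;\mu)=h$.

By (2), $h$ increases strictly on $[0,\mu]$, from $f(0)<0$ to $f(\mu)>0$. At its unique root $\tilde\mu$ in this interval, the maximizing vector $z=p+sd$ satisfies $z_1=1$ and $z^T(\tilde\mu I-T)z=0$. ∎

## 4 Global and cubic convergence of the model algorithm

The model algorithm of [5] starts with $\mu_1:=0$, $\lambda_\ell:=0$, $\lambda_u:=R(q(0))$, an arbitrary $\mu_2\in(0,\lambda_u]$, and $k:=2$. Each pass then executes one of the following steps.

(i) If $\mu_k=\lambda_1$, stop. All later parameters are then understood to equal $\lambda_1$.

(ii) If $\mu_k\ge\omega_1$, reject it: set $\lambda_u:=\min\{\lambda_u,\mu_k\}$ and replace $\mu_k$ by the midpoint $(\lambda_\ell+\lambda_u)/2$.

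(iii) Otherwise let $V_k:=\operatorname{span}\{q(\mu_1),\dots,q(\mu_k)\}$ and compute the smallest eigenvalue of the problem projected to $V_k$, that is, the Ritz value
$$\mu_{k+1}:=\min\{R(x)\ :\ x\in V_k,\ x\ne0\}.$$
If $\mu_k<\lambda_1$, set $\lambda_\ell:=\mu_k$. In either case increase $k$ by one.

In practice Durbin's algorithm decides which case applies and supplies $q(\mu_k)$. The analysis in [5] leaves aside the coincidences $\mu_k\in\{\lambda_1,\omega_1\}$, which we have included in (i) and (ii).

**Theorem 3:** *For every choice of $\mu_2$, finitely many passes lead to a first parameter $\mu_m\in[\lambda_1,\omega_1)$. No parameter is rejected afterwards, and for every $k\ge m$ with $\mu_k\neq\lambda_1$,*

$$\lambda_1\le\mu_{k+1}\le\tilde\mu_{k+1}<\mu_k, \tag{3}$$

*where $\tilde\mu_{k+1}$ is the root of $g(\cdot;\mu_k)$ in $(0,\mu_k)$.*

**Proof:** Suppose that no parameter falls into $[\lambda_1,\omega_1)$. Ritz values are at least $\lambda_1$, so all of them are rejected, and infinitely many midpoints are formed. No parameter exceeds the initial $\lambda_u$, because $q(0)\in V_k$. Hence from the first rejection on, $\lambda_u$ is the smallest rejected parameter, and

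$$\lambda_\ell<\lambda_1<\omega_1\le\lambda_u .$$

But each midpoint replaces $\lambda_\ell$ or $\lambda_u$ and thus halves $\lambda_u-\lambda_\ell$, while no pass increases this difference. This is a contradiction.

If $\mu_k\in(\lambda_1,\omega_1)$, step (iii) is executed, and $V_k$ contains $q(0)$ and $q(\mu_k)$. Lemma 2 gives (3). In particular $\mu_{k+1}\in[\lambda_1,\omega_1)$, and the claim follows by induction. ∎

**Theorem 4:** *With $m$ as in Theorem 3, the scaled errors $r_k:=(\mu_k-\lambda_1)/(\lambda_2-\lambda_1)$ satisfy*

$$0\le r_{k+1}\le r_k^3<1\qquad\text{for every }k>m. \tag{4}$$

*Hence $\mu_k$ converges to $\lambda_1$, eventually monotonically and at least cubically.*

**Proof:** Let $k>m$, and write $\mu:=\mu_k$ and $r:=r_k$. We may assume $\mu\ne\lambda_1$, so that $0<r<1$ by Theorem 3. Since $k>m$, we have $\mu=R(x)$ for some nonzero $x\in V_{k-1}$. Moreover $\mu$ differs from all earlier $\mu_j$: these lie below $\lambda_1$ for $j<m$, and above $\mu$ for $m\le j<k$.

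By (1) and $f(\mu)>0$, the space $(T-\mu I)V_k$ contains $e^1$. For $j<k$ it also contains

$$(T-\mu I)q(\mu_j)=(\mu_j-\mu)\,q(\mu_j)-f(\mu_j)\,e^1,$$

and hence $q(\mu_j)$. Thus $x=(T-\mu I)u$ for some $u\in V_k$. Our test vector is

$$y:=(T-\lambda_2I)u=x+(\mu-\lambda_2)u\in V_k .$$

It is nonzero, for otherwise $x=(\lambda_2-\mu)u$ would be an eigenvector for $\lambda_2$, whereas $R(x)<\lambda_2$.

Let $\gamma:=\lambda_2-\lambda_1$ and $A:=(T-\lambda_1I)/\gamma$, so that $x=\gamma(A-rI)u$ and $y=\gamma(A-I)u$. Every eigenvalue $s$ of $A$ is either $0$ or at least $1$, and it satisfies

$$(s-1)^2(s-r^3)\le(s-r)^3. \tag{5}$$

Indeed, for $s=0$ both sides equal $-r^3$. For $s\ge1$ the inequality of the arithmetic and geometric means, applied first to $s-1,\,s-1,\,s-r^3$ and then to $1,\,1,\,r^3$, gives

$$(s-1)^2(s-r^3)\le\Big(s-\frac{2+r^3}{3}\Big)^3\le(s-r)^3 .$$

From (5) and the spectral theorem we obtain

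$$y^T(A-r^3I)y=\gamma^2\,u^T(A-I)^2(A-r^3I)u\ \le\ \gamma^2\,u^T(A-rI)^3u=x^T(A-rI)x=0,$$

where the last equation restates $R(x)=\mu$. Therefore $\mu_{k+1}\le R(y)\le\lambda_1+\gamma r^3$, which is (4). By induction $r_{m+1+j}\le r_{m+1}^{\,3^j}\to0$. ∎

## 5 Concluding remarks

Theorems 3 and 4 together contain Theorems 4 and 5 of [5], and they add the explicit constant $(\lambda_2-\lambda_1)^{-2}$ for the cubic rate. Such a constant matters here. For $k>m$, a strict decrease $\mu_{k+1}<\mu_k$ forces $\dim V_k>\dim V_{k-1}$, so in exact arithmetic the algorithm terminates, and a constant depending on the run would say little.

The proof of Theorem 4 may be compared with Knyazev's estimate ([3], Theorem 1.1.1, restated for the smallest eigenvalue). Let $\Delta(x):=(R(x)-\lambda_1)/(\lambda_2-R(x))$. If $R(x)<\lambda_2$ and $\sigma:=\max_{i>1}F(\lambda_i)^2/F(\lambda_1)^2<1$, then $\Delta(F(T)x)\le\sigma\Delta(x)$. For the Rayleigh quotient iterate $u$ this gives $\Delta(u)\le\Delta(x)^3$ (cf. [7]), which guarantees progress only when $r<1/2$. Our vector $y$ corresponds to $F(\lambda)=(\lambda-\lambda_2)/(\lambda-\mu)$, for which Knyazev's estimate gives $r_{k+1}\le r^3/(1-r+r^3)$. Inequality (5) replaces that general estimate and gives the smaller bound $r^3$ for all $0<r<1$. The eigenvalue $\lambda_2$ enters only the analysis, since the projection does at least as well as $y$ without knowing it.

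Our proofs use the Toeplitz structure only to ensure $t\ne0$. Like the convergence theorems of [5], they concern the model algorithm in exact arithmetic and not the modified implementation in Section 5 of that paper.
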